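# On the Price of Non-Awareness in Discrete Memoryless Cloud Radio Access Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much sum capacity a cloud radio access network loses when its relays do not know the users' codebooks. The network is discrete memoryless, with $L$ users whose alphabets have size at most $q$, and $K$ relays whose outputs take values in arbitrary finite alphabets and are independent given the inputs. Estella Aguerri, Zaidi, Caire and Shamai found the oblivious capacity of this class, and bounded the loss for Gaussian channels. We determine the worst-case loss over the discrete class for every fixed $K$, as $q\to\infty$.

Let $\alpha$ and $\beta$ be the unconstrained and oblivious sum capacities as fractions of $L\ln q$, and let $\lambda=K+\sqrt{K^2-1}$. We show that $\alpha\le\lambda\beta+K\beta\ln\frac1{\lambda\beta}+o(1)$ for $\beta\le1/\lambda$, and that networks with sufficiently many users approach every point of this curve. The largest value of $\alpha-\beta$ therefore tends to $1/e$ for one relay and to $1-K+\sqrt{K^2-1}$ for $K\ge2$. With many relays and large alphabets, $\alpha-\beta$ approaches $1$ even for a single user, and treating two channel uses as one symbol can increase the oblivious capacity by an unbounded factor.

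## I. Introduction

In the uplink of a cloud radio access network (CRAN), the base stations serve as relays. Each sends a finite-rate description of its received signal to a central processor (CP), which decodes the messages of all users.

Some relaying schemes, such as decode-and-forward [4] and compute-and-forward [5], use the codebooks at the relays. Others, such as compress-and-forward [4] and noisy network coding [6], do not. Sanderovich *et al.* [2] formalized the second kind, called *oblivious*, by drawing the codebooks at random and withholding them from the relays. Simeone *et al.* [3] added a public time-sharing sequence. In that model, Estella Aguerri, Zaidi, Caire and Shamai [1] found the capacity region of every discrete memoryless (DM) CRAN whose relay outputs are independent given the inputs.

The amount by which codebook knowledge can improve on this capacity is called the *price of non-awareness* in [1]. For Gaussian channels it is bounded independently of the gains and powers [1, Theorem 6]. With $K$ relays and single-antenna terminals, Ganguly, Hong and Kim [7] bound it by $\frac12\log(eK)$ per user and real dimension. No counterpart is given in [1] for the DM class itself.

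Later work on oblivious relays treats mismatch [8], error exponents [9], finite blocklengths [10] and fading [11]. For two codebook-aware relays, there are converses sharper than the cut-set bound [12]. The closest worst-case study that we know is that of Bhatt *et al.* [13], who bound the information retained by a scalar quantizer when the input distribution is given. In the present problem the input distribution can be optimized, so the users can place an entire code inside one symbol. To our knowledge, the worst-case price has not been determined even for one relay.

In this work, we find the exact worst-case tradeoff between the oblivious and unconstrained sum capacities, for each number of relays and in the limit of large input alphabets. Output alphabets are unrestricted. The upper bound on the unconstrained capacity holds for any number of users. The matching examples use many users, although one user suffices when there is one relay. We also construct single-user networks with many relays in which oblivious relaying loses almost all of the capacity.

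### Outline and Notation

Section II defines the model. Section III gives the tradeoff, and Section IV treats single-user networks. The proofs are in the appendices.

Information is measured in nats. We write $[n]=\{1,\dots,n\}$, $\mathcal L=[L]$, $\mathcal K=[K]$, $X_{\mathcal D}=(X_l)_{l\in\mathcal D}$ and $X=X_{\mathcal L}$. Boldface letters denote matrices, and $A-B-C$ denotes a Markov chain.

## II. System Model

### A. Formal Definitions

A *network* has $L$ users with input alphabets of size at most $q$, where $q\ge2$, and $K$ relays with finite output alphabets. The channel is memoryless and satisfies
$$
p(y_{\mathcal K}|x)=\prod_{k\in\mathcal K}p(y_k|x). \tag{1}
$$
The users have independent uniform messages. Over $n$ channel uses, relay $k$ sends the CP one of $e^{nC_k}$ indices. We compare two sum capacities, both under vanishing average error probability.

1. The *unconstrained* sum capacity $R_{\rm un}$ allows the relaying functions to depend on the codebooks.
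2. The *oblivious* sum capacity $R_{\rm ob}$ is that of [1]. All terminals know an i.i.d. sequence $Q^n$. Given this sequence, all codeword symbols are drawn independently, those of user $l$ from a chosen pmf $p_{X_l|Q}$. The codebooks are revealed to the CP but not to the relays.

We normalize by the largest possible input entropy:
$$
\alpha=\frac{R_{\rm un}}{L\ln q},\qquad \beta=\frac{R_{\rm ob}}{L\ln q}.
$$
Thus $0\le\beta\le\alpha\le1$.

### B. Some Useful Implications

**Lemma 1** ([1]). *For every network,*
$$
R_{\rm ob}=\sup\min_{\mathcal A\subseteq\mathcal K}\Big\{\sum_{k\notin\mathcal A}\big[C_k-I(Y_k;U_k|X,Q)\big]+I(X;U_{\mathcal A}|Q)\Big\}. \tag{2}
$$
*The supremum is over $Q$, inputs that are independent given $Q$, and separate test channels $p_{U_k|Y_k,Q}$.*

The converse in Lemma 1 is [1, Theorem 1]. That (2) is achievable as a sum-rate is shown in the proof of [1, Theorem 4]. We also use the cut-set bound [7, Proposition 2],
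$$
R_{\rm un}\le R_{\rm cut}:=\sup\min_{\mathcal A\subseteq\mathcal K}\Big\{\sum_{k\notin\mathcal A}C_k+I(X;Y_{\mathcal A}|Q)\Big\}, \tag{3}
$$
where again the inputs are independent given $Q$.

Three facts will serve to bound $R_{\rm ob}$ from above. First, only choices with a nonnegative minimum matter in (2). Taking $\mathcal A=\mathcal K$ and $\mathcal A=\emptyset$ therefore gives
$$
R_{\rm ob}\le\sup\Big\{I(X;U_{\mathcal K}|Q):\ I(Y_k;U_k|Q)\le L\ln q+\sum_{i\in\mathcal K}C_i\ \text{ for all }k\Big\}. \tag{4}
$$

Second, fix the value of $Q$. If $Z$ is a function of $X$ and each $Z_k$ is a function of $Z$, then
$$
I(X;U_{\mathcal K})\le H(Z)+\sum_k I(X;U_k|Z_k). \tag{5}
$$
Indeed, the $U_k$ are independent given $X$, and $H(U_k|Z)\le H(U_k|Z_k)$. This does not require independent inputs, so (5) also holds conditionally on any event determined by $X$.

Third,
$$
I(Y_k;U_k|Z)\le I(Y_k;U_k)\quad\text{whenever } Z-Y_k-U_k. \tag{6}
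$$

## III. Networks with Any Number of Users

Let $\lambda=K+\sqrt{K^2-1}$, so that $\lambda+1/\lambda=2K$. Define
$$
F_K(b)=\begin{cases}\lambda b+Kb\ln\dfrac1{\lambda b},&0<b\le1/\lambda,\\[4pt] 1,&b>1/\lambda,\end{cases}
$$
and $F_K(0)=0$. This function is continuous and concave, and it is strictly increasing on $[0,1/\lambda]$.

### A. A Bound on the Gain from Codebook Knowledge

**Theorem 1.** *For each $K$ there is a constant $c_K$ such that every network with $K$ relays satisfies*
$$
\alpha\le\frac{R_{\rm cut}}{L\ln q}\le F_K(\beta+\delta)+\delta,\qquad \delta=\frac{c_K}{\sqrt{\ln q}}.
$$
*The constant does not depend on the number of users, the alphabets, the channel or the fronthaul capacities.*

*Proof:* See Appendix A.

**Remark 1.** The proof builds an oblivious scheme from any input distribution in (3). Each user transmits from a random constellation of $q^t$ symbols. In every channel use, each relay selects a set of users and demodulates them. The scheme then time-shares over $t$. The selection rule is an information-density analogue of the maximum decodable subset of Motahari and Khandani [14]. Varying $t$ corresponds to the principal partition of a polymatroid [15].

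### B. Tightness of the Bound

**Theorem 2.** *Let $K\ge1$, let $q$ be prime, and let $b\in(0,1]$ and $\epsilon>0$. For some number of users, there is a network with $K$ relays and $q$-ary inputs such that*
$$
\beta\le b+\epsilon\qquad\text{and}\qquad \alpha\ge F_K(b)-\epsilon.
$$

*Proof:* See Appendix C, which uses two lemmas from Appendix B.

Theorem 2 includes binary inputs. For large alphabets, the two theorems together determine the worst-case price.

**Corollary 1.** *Let $\Gamma_K(q)$ be the supremum of $\alpha-\beta$ over all networks with $K$ relays, any number of users, and input alphabets of size at most $q$. Then*
$$
\lim_{q\to\infty}\Gamma_K(q)=\begin{cases}1/e,&K=1,\\ 1-K+\sqrt{K^2-1},&K\ge2.\end{cases}
$$

*Proof:* By Theorems 1 and 2, the limit is $\max_b\{F_K(b)-b\}$. When $q$ is not prime, apply Theorem 2 with a prime in $[q/2,q]$. For $K=1$, the function $F_1(b)-b=b\ln(1/b)$ on $[0,1]$ has maximum $1/e$. For $K\ge2$, we have $F_K'\ge\lambda-K>1$ on $(0,1/\lambda)$, so the maximum is $1-1/\lambda$. ∎

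**Example 1.** With two relays and large alphabets, up to $\sqrt3-1\approx73\%$ of $L\ln q$ can be lost. If codebook-aware relays support a sum-rate close to $L\ln q$, then oblivious relays support approximately a fraction $2-\sqrt3\approx0.268$ of it, or more. No larger fraction can be guaranteed. With $K$ relays the corresponding fraction is $1/\lambda$, which is asymptotic to $1/(2K)$.

**Remark 2.** In the networks of Theorem 2, each relay receives linear combinations of the inputs, each hidden in a long list of decoys. The users all impose the same parity check across time, which lets the relays identify the true entries. This use of a common linear code goes back to Körner and Marton [16] and underlies compute-and-forward [5]. An oblivious scheme has no checks across time. Its relays can identify the true entries only if the users lower their entropies.

**Remark 3.** The constant $\lambda$ has the following informal explanation. The construction ranks the users by $x\in(0,1]$. A user of rank $x$ can be demodulated up to normalized entropy $\tau(x)=\min\{1,b/x\}$, so that no choice of entropy yields a rate above $b$. To serve a user at full rate, aware relays need $1/\tau(x)$ observations, each carrying normalized information $\tau(x)$. There are $K$ observations per user on average. Hence the first $x$ users can be served in full if $\int_0^x dy/\tau(y)\le Kx$, which is the condition $x\le\lambda b$. The profile $\tau$ is the equal-revenue distribution of monopoly pricing, where it also leads to a worst-case regret of $1/e$ [17].

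## IV. Single-User Networks

### A. One Relay

For $K=L=1$, the model is the information bottleneck channel. It already attains the curve $F_1$, and hence the price $1/e$.

**Proposition 1.** *Let $b\in(0,1]$ and $\epsilon>0$. For all sufficiently large $q$, there is a network with $K=L=1$ such that $\beta\le b+\epsilon$ and $\alpha\ge F_1(b)-\epsilon$.*

*Proof:* See Appendix D.

### B. Many Relays

A single user can correlate all parts of its input symbol, so the construction of Theorem 2 does not apply. A different construction shows that the loss can still be almost total.

**Theorem 3.** *Let $N\ge2$ be an integer, let $M$ be a positive multiple of $N$, and let $\epsilon>0$. There is a single-user network with $K=M^M$ relays and a sufficiently large input alphabet such that*
$$
\beta\le\frac{N+6}{M}+\epsilon\qquad\text{and}\qquad\alpha\ge1-\frac1N-\epsilon.
$$
*The rate $(1-1/N-\epsilon)\ln q$ per channel use is also achievable by oblivious relaying if each block of $N$ channel uses is treated as one symbol.*

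*Proof:* See Appendix E.

Taking $M=N^2$ and $N$ large makes $\alpha-\beta$ arbitrarily close to $1$.

**Remark 4.** Take $N=2$ and $\epsilon$ small. Then the oblivious capacity per use of the two-letter extension is at least $M/17$ times $R_{\rm ob}$. This factor is of order $\ln K/\ln\ln K$. The relays obtain the gain from knowing only that the data are sent twice. Thus the restriction to single-letter codebook ensembles in [1]–[3] can cost an unbounded factor, even against two-letter ensembles.

## V. Concluding Remarks

The bounded price of non-awareness for Gaussian channels does not extend to the DM class of [1]. For large input alphabets, $F_K$ describes exactly how far codebook knowledge can raise the sum capacity of that class.

Our examples have very large output alphabets. The worst case may be smaller when $\ln|\mathcal Y_k|$ is comparable to $L\ln q$. We have also not determined the worst case for a fixed small $q$, where Theorem 1 is uninformative, or for a single user and a fixed $K\ge2$.

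## Appendix A: Proof of Theorem 1

Put $w=\ln q$ and $\eta=w^{-1/2}$. Constants in $O(\cdot)$ depend only on $K$, and $1/w=O(\eta)$. We repeatedly use the following consequence of Jensen's inequality:
$$
\mathrm E\,e^{Z_i}\le1\ \text{ for all } i\in[n]\quad\Longrightarrow\quad \mathrm E\max_iZ_i\le\ln n. \tag{7}
$$

Fix a product input distribution $\prod_l p_l$, and let $I_{\mathcal A}=I(X;Y_{\mathcal A})/(Lw)$. For $\mathcal D\subseteq\mathcal L$ define
$$
\imath_k(x_{\mathcal D};y_k)=\ln\frac{p(y_k|x_{\mathcal D})}{p(y_k)},\qquad \imath_k(\mathcal D)=\imath_k(X_{\mathcal D};Y_k),
$$
and
$$
\varphi_k(t)=\frac1{Lw}\,\mathrm E\max_{\mathcal D\subseteq\mathcal L}\big\{\imath_k(\mathcal D)-tw|\mathcal D|\big\}.
$$
The function $\varphi_k$ is convex, nonincreasing, piecewise linear and $1$-Lipschitz. Moreover,
$$
I_k\le\varphi_k(0),\qquad \varphi_k(1)\le(\ln2)/w. \tag{8}
$$
The second inequality follows from (7), because $\mathrm E\,e^{\imath_k(\mathcal D)}\le\mathrm E[1/p(X_{\mathcal D})]\le q^{|\mathcal D|}$.

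### A. A Family of Oblivious Schemes

Fix $t\in[0,1]$ and let $m=\lfloor q^t\rfloor$. For each user, draw $x_l(1),\dots,x_l(m)$ independently from $p_l$. Denote the collection of these constellations by $\mathcal B$. User $l$ sends $X_l=x_l(V_l)$, where the $V_l$ are independent and uniform on $[m]$. Averaged over $\mathcal B$, the pair $(X,Y_{\mathcal K})$ has its original distribution.

Relay $k$ knows $\mathcal B$. It outputs the pair $U_k=(\mathcal D,v_{\mathcal D})$ that maximizes
$$
\imath_k\big(x_{\mathcal D}(v_{\mathcal D});Y_k\big)-(t+\eta)w|\mathcal D|, \tag{9}
$$
breaking ties in a fixed order. Split the selected set into $\mathcal G_k=\{l\in\mathcal D:v_l=V_l\}$ and $\mathcal E_k=\mathcal D\setminus\mathcal G_k$. Define
$$
g_{\mathcal A}(t)=\frac1L\mathrm E\Big|\bigcup_{k\in\mathcal A}\mathcal G_k\Big|,\qquad e_k(t)=\frac{\mathrm E|\mathcal E_k|}{L},\qquad a_k(t)=\frac{\mathrm E\,\imath_k(\mathcal G_k)}{Lw}.
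$$

For fixed disjoint sets $\mathcal G,\mathcal E\subseteq\mathcal L$, let
$$
Z_{\mathcal G,\mathcal E}=\max_{v_{\mathcal E}:\ v_l\ne V_l\ \forall l\in\mathcal E}\imath_k\big((X_{\mathcal G},x_{\mathcal E}(v_{\mathcal E}));Y_k\big)-\imath_k(\mathcal G)-tw|\mathcal E|,
$$
where an empty maximum is $-\infty$. Given $(V,X,Y_k)$, the untransmitted symbols are independent with distributions $p_l$. Since the users are independent, the exponential of each information density inside this maximum has conditional mean $e^{\imath_k(\mathcal G)}$. There are at most $e^{tw|\mathcal E|}$ of them, so $\mathrm E\,e^{Z_{\mathcal G,\mathcal E}}\le1$. By (7), the maximum $Z$ over the $3^L$ pairs satisfies $\mathrm EZ\le L\ln3$.

The maximum value of (9) is at most
$$
\imath_k(\mathcal G_k)-(t+\eta)w|\mathcal G_k|-\eta w|\mathcal E_k|+Z.
$$
It is also at least the value of every correct pair $(\mathcal D,V_{\mathcal D})$. Taking expectations gives
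$$
\varphi_k(t+\eta)+\eta e_k(t)\le a_k(t)-(t+\eta)g_k(t)+\eta^2\ln3. \tag{10}
$$

By the definition of $\varphi_k$, we have $a_k(t)-sg_k(t)\le\varphi_k(s)$ for every $s$. Inserting this in (10) with $s=t+\eta$ gives $e_k(t)\le\eta\ln3$. With $s=t+2\eta$, it gives
$$
\eta g_k(t)\ge\varphi_k(t+\eta)-\varphi_k(t+2\eta)-\eta^2\ln3.
$$
Put $\psi_k(t)=\varphi_k(t+2\eta)$. Convexity and then (10) yield, wherever the derivative exists,
$$
g_k(t)\ge-\psi_k'(t)-O(\eta),\qquad a_k(t)\ge\psi_k(t)-t\psi_k'(t)-O(\eta). \tag{11}
$$

We now evaluate the terms of (2). Given $\mathcal B$, the input $X$ is a function of $V$, and $V-X-U_{\mathcal K}$. Given $V$, the output $U_k$ is specified by $\mathcal G_k$, $\mathcal E_k$ and the wrong indices. Hence
$$
I(Y_k;U_k|X,\mathcal B)=H(U_k|V,\mathcal B)\le L\ln3+Lw\,e_k(t)=Lw\,O(\eta). \tag{12}
$$
Given $U_{\mathcal A}$, the vector $V$ is specified by the sets $\mathcal G_k$, $k\in\mathcal A$, and the indices outside their union. Since $\ln m\ge tw-\ln2$,
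$$
I(X;U_{\mathcal A}|\mathcal B)\ge Lg_{\mathcal A}(t)\ln m-KL\ln2\ge Lw\big(tg_{\mathcal A}(t)-O(\eta)\big). \tag{13}
$$

### B. A Bound on Each Cut

For fixed sets $\mathcal D_k$, $k\in\mathcal A$, with union $\mathcal D$, condition (1) gives
$$
\ln\frac{p(Y_{\mathcal A}|X)}{p(Y_{\mathcal A})}-\sum_{k\in\mathcal A}\big[\imath_k(\mathcal L)-\imath_k(\mathcal D_k)\big]-w|\mathcal D|
=\ln\frac{\prod_{k\in\mathcal A}p(Y_k|X_{\mathcal D_k})}{q^{|\mathcal D|}\,p(Y_{\mathcal A})}.
$$
The exponential of the right side has mean at most $1$, because $p(x_{\mathcal D},y_{\mathcal A})\le p(y_{\mathcal A})$. Apply (7) to the at most $2^{KL}$ choices of sets, and evaluate at $\mathcal D_k=\mathcal G_k$. This gives
$$
I_{\mathcal A}\le g_{\mathcal A}(t)+\sum_{k\in\mathcal A}[I_k-a_k(t)]+O(\eta).
$$
By (11),
$$
I_{\mathcal A}\le g_{\mathcal A}(t)+\sum_{k\in\mathcal A}\big[I_k-\psi_k(t)+t\psi_k'(t)\big]+O(\eta). \tag{14}
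$$

Let $u=1/\lambda$. Integrate (14) over $[u,1]$ with weight $u/t^2$, whose total mass is $1-u$. Then add $u$ times the inequality $I_{\mathcal A}\le\sum_{k\in\mathcal A}I_k$, which follows from (1). Since $(t\psi_k'-\psi_k)/t^2=(\psi_k/t)'$, the result is
$$
I_{\mathcal A}\le\int_u^1\frac u{t^2}\,g_{\mathcal A}(t)\,dt+\sum_{k\in\mathcal A}\big[I_k-\psi_k(u)+u\psi_k(1)\big]+O(\eta).
$$
By (8), $I_k\le\psi_k(0)+2\eta$ and $\psi_k(1)\le O(\eta)$. By (11), for $k\in\mathcal A$,
$$
\psi_k(0)-\psi_k(u)\le\int_0^u g_{\mathcal A}(t)\,dt+O(\eta).
$$
Therefore
$$
I_{\mathcal A}\le K\int_0^u g_{\mathcal A}(t)\,dt+\int_u^1\frac u{t^2}\,g_{\mathcal A}(t)\,dt+O(\eta). \tag{15}
$$

### C. Time-Sharing

Take any distribution in (3), and call its time-sharing variable $Q_0$. Apply the preceding construction for each value of $Q_0$. Inequalities (12), (13) and (15) are preserved by averaging, so from now on $I_{\mathcal A}$ and $g_{\mathcal A}$ denote averages over $Q_0$.

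Choose $c_K$ so that $\delta=c_K\eta$ exceeds the normalized error terms in (13) and (15), plus $K$ times that in (12). Put $b=\beta+\delta$. If $b\ge u$, the theorem follows from $R_{\rm cut}\le Lw$. Otherwise, let $\omega(t)=K/t$ on $[b,u]$ and $\omega(t)=u/t^3$ on $(u,1]$. Its integral is
$$
\Omega=K\ln\frac ub+\frac12\Big(\frac1u-u\Big)=K\ln\frac1{\lambda b}+\lambda-K,
$$
so $F_K(b)=Kb+\Omega b$. Draw $t$ with density $\omega/\Omega$, and put $r_{\mathcal A}=\mathrm E[tg_{\mathcal A}(t)]$. Since $g_{\mathcal A}\le1$, inequality (15) gives
$$
I_{\mathcal A}\le Kb+\Omega r_{\mathcal A}+\delta. \tag{16}
$$

Now use $Q=(Q_0,t,\mathcal B)$ in (2). Only finitely many constellations and relay maps occur, so $Q$ can be taken finite. Let $\gamma_{\mathcal A}=\sum_{k\notin\mathcal A}C_k/(Lw)$. By (12) and (13), some $\mathcal A$ satisfies
$$
\gamma_{\mathcal A}+r_{\mathcal A}\le\beta+\delta=b.
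$$
If $K\ge2$, then $\Omega\ge1$, and (16) gives
$$
\gamma_{\mathcal A}+I_{\mathcal A}\le Kb+\Omega(\gamma_{\mathcal A}+r_{\mathcal A})+\delta\le F_K(b)+\delta.
$$
The same holds for $K=1$ and $\mathcal A=\{1\}$, since then $\gamma_{\mathcal A}=0$. For $K=1$ and $\mathcal A=\emptyset$, we have $\gamma_{\mathcal A}+I_{\mathcal A}\le b\le F_1(b)$. Thus every distribution in (3) has a cut of normalized value at most $F_K(b)+\delta$. ∎

## Appendix B: Two Lemmas

An *$(m,\nu)$-list* of a random variable $S$ is a sequence $\Lambda$ of $m$ entries, with $S$ at a uniformly random position. The other entries, called *decoys*, are i.i.d. with pmf $\nu$. The position and the decoys are independent of everything else.

The first lemma says that a short description of a list reveals little if many decoys resemble the true entry. Its proof uses the decomposition into "clones" from the study of privacy amplification by shuffling [18].

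**Lemma 2.** *Let $\Lambda$ be an $(m,\nu)$-list of $S$. Suppose that $W-S-\Lambda-U$ and that $W$ takes at most $e^h$ values. For every $\kappa\ge1$,*
$$
I(W;U)\le1+h\Big(\Pr\{p_S(S)>\kappa\nu(S)\}+\frac\kappa m I(\Lambda;U)\Big).
$$

*Proof:* Let $\pi$ be the probability of the event $\{p_S(S)\le\kappa\nu(S)\}$. We may assume $\pi>0$. Let a prime denote conditioning on this event. Then
$$
I(W;U)\le\ln2+(1-\pi)h+\pi I'(W;U). \tag{17}
$$

Work under the conditional law. Since $\nu\ge(\pi/\kappa)p'_S$, each decoy can be generated by drawing from $p_S'$ with probability $\pi/\kappa$, and from another pmf otherwise. Let $\Pi$ be the true position. Let $\mathcal M$ consist of $\Pi$ and the positions of the decoys drawn from $p_S'$. Then $|\mathcal M|-1$ is binomial with parameters $m-1$ and $\pi/\kappa$, so
$$
\mathrm E[1/|\mathcal M|]\le\kappa/(\pi m).
$$

The pair $(W,S)$ is independent of $(\mathcal M,\Pi)$. Given $\mathcal M=\mu$, the entries of $\Lambda$ are independent, and $\Pi$ is uniform on $\mu$ and independent of $(\Lambda,U)$. By data processing and the independence of the entries,
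$$
I'(W;U|\mathcal M=\mu,\Pi)\le\frac1{|\mu|}\sum_{i\in\mu}I'(\Lambda_i;U|\mathcal M=\mu)\le\frac{I'(\Lambda;U|\mathcal M=\mu)}{|\mu|}.
$$
The left side is also at most $h$, hence at most the geometric mean of these two bounds. Averaging and applying Cauchy–Schwarz gives
$$
I'(W;U)\le I'(W;U|\mathcal M,\Pi)\le\sqrt{\frac{h\kappa}{\pi m}\,I'(\Lambda;U|\mathcal M)}.
$$
Mutual information is concave in the input distribution, so $\pi I'(\Lambda;U|\mathcal M)\le I(\Lambda;U)$. Thus $\pi I'(W;U)\le\sqrt z$, where $z=h\kappa I(\Lambda;U)/m$. Substitute in (17), and use $\sqrt z\le z+\frac14$ and $\ln2+\frac14<1$. ∎

The second lemma provides one linear map that hashes all product distributions. It uses the linear-independence argument of Zyablov and Pinsker [19].

**Lemma 3.** *Fix a prime $q$, and let $\mathbf B$ be uniform on $\mathbb F_q^{d\times n}$ with $d\le2n$. With probability tending to $1$ as $n\to\infty$, every random vector $X\in\mathbb F_q^n$ with independent coordinates satisfies*
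$$
H(\mathbf BX)\ge\min\{d\ln q,H(X)\}-O(n^{2/3}).
$$
*The implied constant depends only on $q$.*

*Proof:* Put $r=\lceil n^{2/3}\rceil$. We may assume $d>r$. Consider a fixed set of at most $q^{d-r}$ vectors. If more than $q^r$ of them have the same image, then $r$ linearly independent ones do. This has probability at most
$$
q^d\,q^{(d-r)r}\,q^{-dr}=q^{d-r^2}.
$$

There are $e^{O(n\ln n)}$ product distributions whose marginal probabilities are multiples of $n^{-2}$. For each of them, the set $\{x:-\ln p(x)\le H(X)+r\}$ has at most $e^{H(X)+r}$ elements. Split it into at most $\lceil e^{H(X)+r}q^{r-d}\rceil$ pieces of size at most $q^{d-r}$. There are $e^{O(n\ln n)}$ pieces in all, and $r^2\ge n^{4/3}$. Hence, with probability tending to $1$, no piece has more than $q^r$ vectors with the same image.

By Chebyshev's inequality, each of the sets just split has probability $1-O(n^{-1/3})$. Consequently,
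$$
H(X|\mathbf BX)\le(H(X)-d\ln q)^++O(n^{2/3}),
$$
which proves the claim for these distributions. Every product distribution is within total variation $O(1/n)$ of one of them. Such a change alters $H(X)$ and $H(\mathbf BX)$ by $O(1)$. ∎

## Appendix C: Proof of Theorem 2

It suffices to treat rational $b\le1/\lambda$ and $\epsilon\le1/2$, and to obtain $\beta\le b+7\epsilon$ and $\alpha\ge F_K(b)-3\epsilon$. The parameters $J,n_0,P,N$ below are fixed before $L\to\infty$. All asymptotic estimates are uniform over input distributions and test channels.

### A. Construction

*Levels.* For an integer $J\ge1/b$, put
$$
\tau_j=\min\{1,bJ/j\},\qquad j\in[J]. \tag{18}
$$
Let $j^*$ be the largest $j\le J$ with $\sum_{i\le j}1/\tau_i\le Kj$. Put $\rho_j=1$ for $j\le j^*$ and $\rho_j=K\tau_j$ for $j>j^*$. Since $1/\tau_j$ is nondecreasing,
$$
\tau_j\le\rho_j\le1,\qquad \sum_{i\le j}\frac{\rho_i}{K\tau_i}\le j\qquad\text{for all }j. \tag{19}
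$$

As $J\to\infty$, we have $j^*/J\to\lambda b$. For $K=1$, this holds because $j^*=\lfloor bJ\rfloor$. For $K\ge2$, it follows from
$$
\int_0^x\max\{1,y/b\}\,dy=\frac{b^2+x^2}{2b},\qquad x\ge b,
$$
since the right side crosses $Kx$ at $x=\lambda b$. Thus
$$
\bar\rho:=\frac1J\sum_j\rho_j\ \longrightarrow\ \lambda b+K\int_{\lambda b}^1\frac by\,dy=F_K(b).
$$
Fix $J$ with $\bar\rho\ge F_K(b)-\epsilon$.

*A template.* Take an integer $n_0$ for which all the following sizes are integers. Partition $[n_0]$ into $JK$ equal cells $\mathcal C_{k,j}$, and call $\bigcup_k\mathcal C_{k,j}$ *class $j$*. For each $k$, choose pairwise disjoint sets $\mathcal T_{k,1},\dots,\mathcal T_{k,J}$ such that $\mathcal T_{k,j}$ contains $\mathcal C_{k,j}$, lies within classes $1,\dots,j$, and has size $\rho_jn_0/(JK\tau_j)$. This can be done in the order $j=1,\dots,J$. At step $j$, all of class $j$ is unused, and (19) leaves enough elements.

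*The state.* Fix a prime $P>\max\{q,n_0/\epsilon^3\}$. Reading input symbols as integers in $\{0,\dots,q-1\}$, define
$$
\sigma=\sum_{l}X_l \bmod P.
$$
Give each user a label $g(l)=(g_s(l))_{s\in\mathbb Z_P}\in[n_0]^P$, using every label equally often. For each state $s$, let
$$
\mathcal T^s_{k,j}=\{l:g_s(l)\in\mathcal T_{k,j}\},
$$
and define $\mathcal C^s_{k,j}$ in the same way.

*The outputs.* Put
$$
d_j=\frac{\rho_jL}{JK}=\tau_j|\mathcal T^s_{k,j}|,\qquad d_0=\Big\lfloor\frac{\epsilon L}{J^2K}\Big\rfloor,\qquad N=\lceil1/\epsilon\rceil,\qquad m=\lfloor q^{d_0/(2N)}\rfloor.
$$
Here $L$ runs through multiples of $n_0^P$ for which $d_1,\dots,d_J$ are integers. Over $\mathbb F_q$, take matrices $\mathbf A_j$ of size $d_0\times L$ and $\mathbf B^s_{k,j}$ of size $d_j\times|\mathcal T^s_{k,j}|$. Define
$$
S^s_{k,j}=\big(\mathbf A_jX,\ \mathbf B^s_{k,j}X_{\mathcal T^s_{k,j}}\big).
$$
We call the two components the *tag* and the *payload*.

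Relay $k$ observes $\sigma$ and, for each $j\in[J]$, a list of $S^\sigma_{k,j}$ with $m$ entries and uniform decoys. All lists are generated independently. Since $\sigma$ is a function of $X$, condition (1) holds. Set $C_k=2L\ln q$.

*Choice of matrices.* Let $\mathbf A$ be the stack of the $\mathbf A_j$. We require two properties.

1. For each $s$, the linear map from $X$ to all $JK$ payloads has full rank $\bar\rho L$.
2. The conclusion of Lemma 3 holds for every $\mathbf B^s_{k,j}$. It also holds for $\mathbf B^s_{k,J}$ stacked with the columns of $\mathbf A$ indexed by $\mathcal T^s_{k,J}$, for all $s$ and $k$.

Draw all entries independently and uniformly. Property 2 concerns a fixed number of matrices, so it holds with probability $1-o(1)$.

For property 1, assign to payload $(k,j)$ a set of $d_j$ columns in $\mathcal C^s_{k,j}$. These column sets are disjoint, so they define a square submatrix. Its diagonal blocks are uniform and independent of all its other blocks. Reveal the leading principal block submatrices in turn. If one is invertible, the next Schur complement is uniform, and is therefore invertible with probability greater than $1/4$. Thus property 1 has probability at least $4^{-PJK}$. Both properties can therefore be met for large $L$.

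### B. Lower Bound on the Unconstrained Capacity

Group the channel uses into blocks of length $N$. Let each user's block be uniform subject to summing to zero in $\mathbb F_q$. Then, for each $j$, the $N$ true tags sum to zero.

For each $j$, the relay looks for one position in each of its $N$ lists such that the selected tags sum to zero. A selection containing a decoy passes this test with probability $q^{-d_0}$. Hence all relays find all true entries, except with probability at most $JKm^Nq^{-d_0}=o(1)$. Each relay forwards the states and the payloads. This requires at most $\ln P+L\ln q\le C_k$ nats per channel use.

These relay maps define a memoryless multiple access channel on blocks. Its input entropy is $(N-1)L\ln q$. By property 1 and the error bound, its equivocation is at most $N(1-\bar\rho)L\ln q+o(L)$. The multiple access coding theorem gives
$$
\alpha\ge\bar\rho-\frac1N-o(1)\ge F_K(b)-3\epsilon
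$$
for large $L$.

### C. Upper Bound on the Oblivious Capacity

We show that every product input distribution and all test channels satisfy
$$
I(X;U_{\mathcal K})\le(b+6\epsilon)L\ln q+o(L)+O(Lm^{-1/2})\sum_kI(Y_k;U_k). \tag{20}
$$
Since $m$ grows exponentially in $L$, averaging (20) over $Q$ and applying (4) gives $\beta\le b+7\epsilon$ for large $L$.

Put $h_l=H(X_l)/\ln q$ and $t=\frac1L\sum_lh_l$. If $t\le b+2\epsilon$, then (20) follows from $I(X;U_{\mathcal K})\le H(X)$. Assume from now on that $t>b+2\epsilon$.

*Step 1: the state is nearly uniform.* At least $bL/2$ users have $h_l\ge b/2$. For nonzero $a\in\mathbb Z_P$, the $q$ values $e^{2\pi\mathrm iax/P}$ are distinct. By compactness, for all these users and all such $a$,
$$
\big|\mathrm E\,e^{2\pi\mathrm iaX_l/P}\big|\le c<1,
$$
where $c$ depends only on $b,q,P$. By independence, every nontrivial Fourier coefficient of $\sigma$ has modulus at most $c^{bL/2}$. For large $L$, each state therefore has probability between $1/(2P)$ and $2/P$.

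*Step 2: most states are balanced.* Choose a user $l$ uniformly at random. Its label coordinates are independent. The variables
$$
f_s=\mathrm E[h_l\mid g_s(l)]-t
$$
are thus projections of $h_l-t$ onto mutually orthogonal subspaces, and $\sum_s\mathrm Ef_s^2\le1$.

Call $s$ *balanced* if $|f_s|\le\epsilon$ everywhere. An unbalanced state has $\mathrm Ef_s^2>\epsilon^2/n_0$, so there are at most $n_0/\epsilon^2$ of them. By Step 1, their total probability is at most $2\epsilon$. In a balanced state, the average of $h_l$ over any nonempty set of the form $\{l:g_s(l)\in\mathcal T\}$ is within $\epsilon$ of $t$.

*Step 3: the first levels carry little entropy.* Fix a balanced $s$. Let $j_0$ be the number of indices $j$ with $\tau_j>t-2\epsilon$. By (18),
$$
j_0<J,\qquad (t-2\epsilon)j_0/J\le b.
$$
Let $\mathcal D$ be the set of users for which $g_s(l)$ lies in classes $1,\dots,j_0$. Put $Z=(X_{\mathcal D},\mathbf AX)$. Then
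$$
H(X_{\mathcal D})\le(t+\epsilon)\frac{j_0}JL\ln q\le(b+3\epsilon)L\ln q.
$$
By Chebyshev's inequality, $X_{\mathcal D}$ lies with probability $1-o(1)$ in a set of size $e^{H(X_{\mathcal D})+o(L)}$. This remains true given $\sigma=s$, by Step 1. Since $Jd_0\le\epsilon L$,
$$
H(Z|\sigma=s)\le(b+4\epsilon)L\ln q+o(L). \tag{21}
$$
Note that $Z_k:=(S^s_{k,j})_{j\le j_0}$ is a function of $Z$.

*Step 4: the remaining true entries are nearly uniform.* Fix $k$ as well, and drop the indices $s,k$ from $S_j$ and $\mathcal T_j$. For the moment, regard the $S_j$ as fixed linear functions of $X$ under the unconditioned product distribution. For $j>j_0$, balance and $|\mathcal T_j|\ge L/(JK)$ give
$$
\frac{H(X_{\mathcal T_j})}{\ln q}\ge(\tau_j+\epsilon)|\mathcal T_j|\ge d_j+Jd_0.
$$

The payloads of relay $k$ are independent, since the $\mathcal T_j$ are disjoint. By property 2, each payload with $j_0<j<J$ has entropy $d_j\ln q-o(L)$. Also by property 2, the last payload and $\mathbf AX$ together have entropy $(d_J+Jd_0)\ln q-o(L)$, even given all inputs outside $\mathcal T_J$. Apply the chain rule, and subtract at most $j_0d_0\ln q$ for the first $j_0$ tags. With $n_j=(d_0+d_j)\ln q$, we obtain
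$$
H\big((S_j)_{j>j_0}\,\big|\,Z_k\big)\ge\sum_{j>j_0}n_j-o(L).
$$
In particular, writing $S_{-j}=(S_i)_{i\ne j}$, we have $H(S_j|S_{-j})\ge n_j-o(L)$ for $j>j_0$.

Revealing whether $\sigma=s$ lowers this entropy by at most $\ln2$. The deficit from $n_j$ is nonnegative on both outcomes, and $\Pr\{\sigma=s\}\ge1/(2P)$. Hence
$$
H(S_j|S_{-j},\sigma=s)\ge n_j-o(L),\qquad j>j_0. \tag{22}
$$

*Step 5: the remaining lists convey little.* Everything in this step is conditioned on $\sigma=s$. The output $U_k$ depends on $X$ only through $S_1,\dots,S_J$. By the chain rule and (22),
$$
I(X;U_k|Z_k)\le\sum_{j>j_0}\big[n_j-H(S_j|S_{-j},U_k)\big]\le\sum_{j>j_0}I(S_j;U_k|S_{-j})+o(L).
$$
Given $S_{-j}$, the other lists are independent of list $j$ and its true entry. They can therefore be absorbed into the test channel. Apply Lemma 2 conditionally, with $W=S=S_j$ and $\kappa=\sqrt m$.

The variable $n_j+\ln p(S_j|S_{-j})$ has mean $o(L)$ by (22). Its negative part has mean at most $1$, since $\mathrm E[e^{-n_j}/p(S_j|S_{-j})]\le1$. As $\ln\kappa$ grows linearly in $L$, Markov's inequality shows that the probability term in Lemma 2 averages to $o(1)$. With (6), this gives
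$$
I(X;U_k|Z_k,\sigma=s)\le o(L)+O(Lm^{-1/2})\,I(Y_k;U_k|\sigma=s). \tag{23}
$$

Finally, $I(X;U_{\mathcal K})\le\ln P+I(X;U_{\mathcal K}|\sigma)$. Unbalanced states contribute at most $2\epsilon L\ln q$. For balanced states, apply (5), (21) and (23). Averaging over states and using (6) proves (20). ∎

## Appendix D: Proof of Proposition 1

We may assume that $1/\epsilon$ is an integer, and it suffices to prove the claim with $4\epsilon$ in place of $\epsilon$. Take $\tau_j$ as in (18), with $J$ so large that $\frac1J\sum_j\tau_j\ge F_1(b)-\epsilon$.

The relay observes an independent uniform index $j\in[J]$, together with a list of $X\in[q]$ that has uniform decoys and $m_j=\lceil q^{1-\tau_j}\rceil$ entries. Set $C_1=\ln q$. With a uniform input, $H(X|Y)\le\frac1J\sum_j\ln m_j$. Decode-and-forward therefore gives $\alpha\ge F_1(b)-\epsilon-o(1)$ as $q\to\infty$.

For an arbitrary input pmf $p$, define
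$$
T=\min\Big\{1,\ \epsilon\Big\lfloor\frac{-\ln p(X)}{\epsilon\ln q}\Big\rfloor\Big\}.
$$
This variable takes $O(1)$ values, so $I(X;U)\le I(X;U|T,j)+O(1)$. Values of $T$ with probability below $q^{-\epsilon}$ contribute $o(1)$. Given any other value $T=t$, the input takes at most $q^{t+\epsilon}$ values, each with conditional probability at most $q^{-t+\epsilon}$.

Let $f$ be the fraction of indices $j$ with $\tau_j>t-2\epsilon$. By (18), $(t-2\epsilon)f\le b$. These indices contribute at most
$$
f(t+\epsilon)\ln q\le(b+3\epsilon)\ln q.
$$
For the other indices, apply Lemma 2 with $\kappa=q^{1-t+\epsilon}$. Its probability term is zero, and $\kappa/m_j\le q^{-\epsilon}$. Using (6), we obtain
$$
I(X;U)\le(b+3\epsilon)\ln q+O(1)+q^{-\epsilon}(\ln q)\,I(Y;U).
$$
By (4), $\beta\le b+3\epsilon+o(1)$. ∎

## Appendix E: Proof of Theorem 3

The integers $M$ and $N$ are fixed, and $\ell\to\infty$ through multiples of $M^M$. Implied constants depend only on $M$ and $N$.

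### A. Construction

Consider the $M$-ary tree whose nodes at level $j\in[M]$ are the strings in $[M]^j$. A node $v$ at level $j$ carries a block $X_v$ of $\ell_j=\ell M^{-j}$ bits. Each level thus carries $\ell$ bits. The input consists of all these blocks and a selector $\sigma\in\mathbb Z_N$, so $q=N2^{M\ell}$.

There is one relay for each leaf $k=(k_1,\dots,k_M)$, with $C_k=M\ell\ln2$. For a given relay, let $W_j=X_{(k_1,\dots,k_j)}$ be the blocks on its path. Call a level $j<M$ *hidden* if $k_{j+1}\equiv\sigma\pmod N$.

Set $O_M=W_M$. For $j=M-1,\dots,1$, put $S_j=(W_j,O_{j+1})$ and
$$
O_j=\begin{cases}\text{an }(m_j,\nu_j)\text{-list of }S_j,&\text{if level }j\text{ is hidden},\\ S_j,&\text{otherwise}.\end{cases}
$$
Here $m_j=2^{\ell_j-\ell_{j+1}}$. The pmf $\nu_j$ is the distribution that $S_j$ has, for the given $k$ and $\sigma$, when $W_j,\dots,W_M$ are independent and uniform. The relay observes $Y_k=(\sigma,O_1)$. Different relays use independent randomness, so (1) holds.

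### B. Lower Bound on the Unconstrained Capacity

Over $N$ channel uses, let $\sigma$ take each value once. At every node, choose the $N$ blocks uniformly subject to summing to zero modulo $2$.

For a given relay, each level $j<M$ is hidden in exactly one of these uses. Suppose that the relay knows $O_j$ in all $N$ uses. It reads $W_j$ in the $N-1$ unhidden uses and computes the remaining value from the parity check. It then selects the list entry with that first component. A decoy also matches with probability at most $m_j2^{-\ell_j}=2^{-\ell_{j+1}}$. If none does, the relay now knows $O_{j+1}$ in all $N$ uses.

By induction, every relay recovers the blocks on its path with probability $1-o(1)$, and its link can carry them. The resulting channel on blocks has mutual information $(N-1)M\ell\ln2-o(\ell)$. An outer code gives $\alpha\ge1-1/N-o(1)$. The relay maps do not depend on the outer code, which can be drawn i.i.d. over blocks. This also proves the last assertion of the theorem.

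### C. Upper Bound on the Oblivious Capacity

We show that every input distribution and all test channels satisfy
$$
I(X;U_{\mathcal K})\le(N+6)\ell\ln2+O(1)+O(\ell2^{-\ell_M})\sum_kI(Y_k;U_k). \tag{24}
$$
With (4), this gives $\beta\le(N+6)/M+o(1)$. Conditioning on $\sigma$ costs at most $\ln N$. By (6), we may therefore assume that $\sigma$ is fixed.

Let $X_{<v}$ denote the blocks at the proper ancestors of $v$. Call a node $v$ at level $j$ *active* if
$$
p(X_v|X_{<v})\le2^{-5\ell_j/M}.
$$
The set $\Xi$ of active nodes is a function of $X$ with $O(1)$ possible values. Conditioning on it costs $O(1)$. Fix $\Xi=\xi$.

For each active node, delete the subtrees rooted at its children whose last coordinate is congruent to $\sigma$ modulo $N$. Let $\mathcal V$ be the set of nodes that remain. It contains the ancestors of each of its nodes.

*The remaining nodes carry little entropy.* An active node of $\mathcal V$ at level $j<M$ deletes a fraction $M^{-j}/N$ of the leaves. These sets of leaves are disjoint, since otherwise one of the two nodes would have been deleted by the other. Hence such nodes carry at most $N\ell$ bits in total. Level $M$ carries $\ell$ bits.

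Given its ancestors' blocks, an inactive block at level $j$ has at most $2^{5\ell_j/M}$ possible values. Summed over the tree, these exponents equal $5\ell$. Counting the possible values of $X_{\mathcal V}$ from the top down gives
$$
H(X_{\mathcal V}|\Xi=\xi)\le(N+6)\ell\ln2. \tag{25}
$$

*The relays convey little else.* We apply (5) with $Z=X_{\mathcal V}$. If the leaf $k$ belongs to $\mathcal V$, take $Z_k=Z$. The corresponding term is zero.

Otherwise, let $j<M$ be the first hidden level at which the path of $k$ has an active node. Take $Z_k=W_{<j}$, which is a function of $X_{\mathcal V}$. Let $\Theta$ collect the true positions and the decoys of this relay's lists at levels $1,\dots,j-1$. Since $\Theta$ is independent of $X$,
$$
I(X;U_k|W_{<j},\Xi=\xi)\le I(W_{\ge j};U_k|W_{<j},\Theta,\Xi=\xi). \tag{26}
$$
Given $(W_{<j},\Theta)$, the output $Y_k$ and the list $O_j$ determine each other. Lemma 2 therefore applies conditionally, with $W=W_{\ge j}$ and $S=S_j$.

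The event that $\Xi=\xi$ and $p(\xi|W_{<j})<2^{-\ell_{j+1}}$ has probability at most $2^{-\ell_{j+1}}$. Its contribution to the average of (26) is $O(\ell2^{-\ell_M})$. Outside this event, activity implies
$$
p(w_j|w_{<j},\xi)\le\frac{2^{-5\ell_{j+1}}}{p(\xi|w_{<j})}\le2^{-4\ell_{j+1}}.
$$
The conditional pmf of $S_j$ at $(w_j,o)$ is then at most
$$
2^{-4\ell_{j+1}}\sum_{w_{>j}}p(o|w_{>j})
=2^{-4\ell_{j+1}}\,2^{\ell_j+\dots+\ell_M}\,\nu_j(w_j,o)
\le2^{\ell_j-2\ell_{j+1}}\,\nu_j(w_j,o),
$$
where we used $\ell_{j+1}+\dots+\ell_M\le2\ell_{j+1}$.

Take $\kappa=2^{\ell_j-2\ell_{j+1}}$ in Lemma 2. The probability term is zero, $h=O(\ell)$, and $\kappa/m_j\le2^{-\ell_M}$. Averaging over the conditioning variables and using (6) bounds the average of (26) by
$$
O(1)+O(\ell2^{-\ell_M})\,I(Y_k;U_k).
$$
Together with (5) and (25), this proves (24). ∎
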